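# Shared-Seed Feedback Reproduces the Clipped Gaussian Mechanism with No Loss in Local Privacy and a Dimension-Free Expected Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), the label holder can answer a client with a few numbers measured along random directions that come from a shared seed. Wang et al. (NeurIPS 2023) argue that such feedback acts as the Gaussian mechanism. This fails against a client who knows the seed. We prove that a redesigned reply achieves the equivalence exactly. Consider gradients of Euclidean norm at most $C$, noise level $\sigma$, and $\mu=2C/\sigma$. Given ideal shared randomness and secret coins at the server, the client can decode exactly $\mathcal N(g,\sigma^2I_d)$, while its whole view, seed included, is $\mu$-Gaussian differentially private between any two gradients. This is the privacy curve of the uncompressed mechanism. The expected message has $\mu^2/(8\ln2)+O(\log(2+\mu))$ bits in every dimension, which is optimal up to the logarithmic term when $d\ge\mu^4$. This protocol is explicit but examines infinitely many directions. A second protocol has the same output law and privacy, examines $O_\gamma(1+\mu^2)$ directions in expectation, and sends $(1+\gamma)\mu^2/(8\ln 2)+O_\gamma(1)$ expected bits for any $\gamma>0$. We do not bound its running time. If privacy relative to the zero gradient must also be preserved exactly, order $\sqrt d$ bits are necessary for fixed $\mu$.

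## 1 Introduction

VFL trains one model on records whose features are spread over several clients and whose labels are held by a server. Clients send embeddings, and the server returns gradients with respect to them. These gradients are long, and they reveal labels. Clipping them and adding Gaussian noise protects the labels, but the reply is still a real vector as wide as the embedding.

Wang et al. [1] propose to obtain privacy and compression from a single device. Their server measures the loss along a few random directions, and the client rebuilds a gradient estimate from these measurements and a shared seed. They argue through the central limit theorem that the estimation error plays the role of Gaussian privacy noise.

Two problems stand in the way. First, the seed that makes the message short also reveals the noise. Section 4 gives an example in which one reply discloses a label. Second, existing ways to compress a private mechanism give something up. They change its output law, require a trusted decoder, or weaken its privacy. The Poisson private representation (PPR) [4], for example, is exact and short, but its basic guarantee more than doubles $\varepsilon$.

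We show that, for the Gaussian mechanism on a Euclidean ball, none of these concessions is needed. Throughout, privacy is local: any two clipped gradients are neighbours, as when a label is replaced. Shared randomness is ideal, the server has secret coins, and lengths are expected values.

The main idea is to preserve only the worst pair of inputs and to prove that it remains the worst. We design the reply so that, for antipodal inputs, the seed adds nothing to the decoded vector. For other pairs the seed does add information. A cone condition on the reply probabilities, combined with Gaussian interpolation, shows that these pairs never become easier to distinguish than an antipodal one.

Our contributions are:

- **Compression with no loss in accuracy or privacy.** An explicit protocol has exactly the Gaussian output law and privacy curve (Theorem 4.2). It sends $\mu^2/(8\ln2)+O(\log(2+\mu))$ bits, and fewer than 42 bits when $\mu\le2$, in every dimension (Theorem 5.1). It uses infinitely many directions.
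- **One-bit directional feedback that equals the Gaussian mechanism.** The same two exact guarantees hold when the server returns one sign for each of $O(1+\mu^2)$ directions, in expectation. A variant also approaches the optimal number of bits (Theorem 5.2).
- **Lower bounds.** The leading term is optimal in high dimension. Preserving privacy between every gradient and zero costs at least order $\sqrt d$ bits for fixed $\mu$ (Theorem 5.3). So no dimension-free protocol can make the decoded vector a sufficient statistic for all inputs.

## 2 A Detailed Comparison with Existing Approaches

Table 1 compares ways of delivering one clipped gradient. For PPR, $(\varepsilon,\delta)$ is any point on the privacy curve of the Gaussian mechanism, and $\kappa=\mu^2/(8\ln2)$.

**Table 1: Delivering one clipped gradient**

| Method | Exact Gaussian output | Guarantee against a holder of the seed | Message size |
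|---|---|---|---|
| Uncompressed Gaussian noise | Yes | $\mu$-GDP | $d$ reals |
| VFL-CZOFO [1] | No | None in general | One real per direction |
| Dithered quantization [8] | Yes | Seed holder must be trusted | Finitely many bits |
| PPR, fixed $\alpha>1$ [4, Thm. 4.6] | Yes | $(2\alpha\varepsilon,2\delta)$ | $\le\kappa+O_\alpha(\log(2+\mu))$ bits |
| Algorithm 1 | Yes | $\mu$-GDP | $\le\kappa+O(\log(2+\mu))$ bits |
| Theorem 5.2(b) | Yes | $\mu$-GDP | $\le(1+\gamma)\kappa+O_\gamma(1)$ bits |

The closest work is PPR, which a 2026 account [10] describes as the only known exact code of optimal expected length for arbitrary private mechanisms. Its guarantee can be sharpened to $(\alpha\varepsilon+\tilde\varepsilon,2\delta+2\tilde\delta)$ by taking $\alpha$ near one. The length bound then gains a term of order $\log(1/\tilde\delta)/(\tilde\delta\tilde\varepsilon^2)$, which diverges as the privacy loss vanishes [4, Thms. 4.3 and 4.8]. We obtain zero loss at finite length. PPR applies to more mechanisms, and it is shorter when $d\ll\mu^2$.

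Feldman and Talwar [6] and Shah et al. [7] compress local randomizers with approximately correct output laws. Shahmiri et al. [9] treat scalar Laplace noise. Gupta et al. [11] and Wang and Tang [12] give negative and conditional positive results on the intrinsic privacy of zeroth-order methods. Those results concern an observer of the iterates who is not given the directions.

Several of our tools are borrowed. Exactness of Algorithm 1 comes from the Poisson functional representation [5], and its power-law weights come from PPR. The interpolation formula goes back to Plackett [13] and Slepian [14]. The softmax rule below is minimal random coding [16] with antithetic candidates. The geometric correction of residuals in Appendix C follows the pattern of the Keane–O'Brien Bernoulli factory [15]. The new elements are the privacy criterion of Theorem 4.1 and the exact selection rules that satisfy it.

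## 3 Method

**Problem Definition.** The server holds $g\in\mathbb R^d$ with $\|g\|\le C$. Both parties hold a random seed that is independent of $g$. Using secret coins, the server draws a message from a countable set and sends it with a prefix-free code, which may depend on the seed. The client computes $\hat g$ from the seed and the message. We write $V_g$ for the joint law of the seed and the message.

For probability measures $P,Q$, let
$$H_\varepsilon(P,Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\},\qquad \delta_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-L})_+,\quad L\sim\mathcal N(\mu^2/2,\mu^2).$$
The pair $(P,Q)$ is *$\mu$-Gaussian differentially private* ($\mu$-GDP) if $H_\varepsilon\le\delta_\mu(\varepsilon)$ in both orders for all $\varepsilon\ge0$. This is equivalent to the testing definition in [3]. The mechanism $\mathcal N(g,\sigma^2I)$ is $\mu$-GDP on the ball for $\mu=2C/\sigma$, with equality at antipodal boundary points.

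**Definition 3.1.** A protocol is *exact* if $\hat g\sim\mathcal N(g,\sigma^2I_d)$ for every $g$ in the ball. It is *lossless* if, in addition, every pair $(V_g,V_{g'})$ is $\mu$-GDP with $\mu=2C/\sigma$.

No exact protocol has a smaller privacy curve, because $\hat g$ is a function of the view.

**Reduction to the Sphere.** Put $R=\mu/2$ and
$$x=\Big(g/\sigma,\ \sqrt{R^2-\|g\|^2/\sigma^2}\Big)\in\mathbb R^{d+1},\qquad \|x\|=R. \tag{1}$$
It suffices to deliver $Y\sim\mathcal N(x,I)$ with a $2R$-GDP view on this sphere. The client takes $\hat g$ to be $\sigma$ times the first $d$ coordinates of $Y$. Our protocols access $g$ only through its norm and its inner products with shared directions.

**Feedback Rules.** A *rule with $q$ directions* consists of a finite set of unit vectors $c\in\mathbb R^q$ and positive functions $p_c$ on $\mathbb R^q$ that sum to one. The seed contains a matrix $U=(u_1,\dots,u_q)$ with independent $\mathcal N(0,I_{d+1})$ columns. The server measures $\xi=U^\top x$ and sends $c$ with probability $p_c(\xi)$. The client outputs $Y=Uc$. We call
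$$S=\langle c,\xi\rangle=\langle x,Y\rangle$$
the *score*. Its law is the same for all $x$ on the sphere, since $\xi\sim\mathcal N(0,R^2I_q)$.

**Definition 3.2.** A rule is *admissible* if each $p_c$ is $C^1$ with bounded gradient and, for all $\xi,\xi'$,
$$p_c(\xi)=e^{2\langle c,\xi\rangle}p_c(-\xi), \tag{2}$$
$$\langle\nabla p_c(\xi),\nabla p_c(\xi')\rangle\ge0. \tag{3}$$
In a *public mixture*, the seed also selects the rule, independently of $U$.

**Algorithm.** Our first protocol sends the index of one direction and a sign.

---

**Algorithm 1: Lossless index-and-sign feedback**

**Seed:** arrival times $t_1<t_2<\cdots$ of a rate-one Poisson process, and independent directions $u_i\sim\mathcal N(0,I_{d+1})$.

1. The server forms $x$ by (1) and sets $\xi_i=\langle x,u_i\rangle$.
2. With $\alpha=7/6$, it sets $w_i=(\cosh\xi_i/t_i)^\alpha$.
3. It sets $\lambda_i=w_i/(\theta+w_i)$, where $\theta>0$ solves $\sum_i\lambda_i=1$.
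4. It draws $I=i$ with probability $\lambda_i$.
5. It draws $s\in\{\pm1\}$ with probability $e^{s\xi_I}/(2\cosh\xi_I)$ and sends $(I,s)$.
6. The client outputs $Y=s\,u_I$.

---

Since $\alpha>1$, the sum of the weights is almost surely finite, so $\theta$ exists and is unique. Step 3 is what makes the privacy proof work. Under the usual normalization $w_i/\sum_jw_j$, one candidate can control the normalizer. Under Step 3, no candidate has more than half of the influence on $\ln\theta$.

**One-Bit Feedback.** Our second construction returns one sign per direction, and the client computes $Y=q^{-1/2}\sum_js_ju_j$. This is the form of the one-bit estimator in [1].

Fix an odd $C^1$ function $\chi$ with $0\le\chi'\le1$, with $\chi(a)=a$ for $|a|\le1/8$, and with $\chi'(a)=0$ for $|a|\ge1/4$. Apply it to vectors coordinatewise. For an even $C^1$ function $\phi$ with $|\phi'|\le1/4$, the *sign rule* is
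$$p_s=\frac{\exp\{\langle s,a\rangle+\phi(\langle s,\chi(a)\rangle)\}}{2^qZ(a)},\qquad a=\xi/\sqrt q,\quad s\in\{\pm1\}^q, \tag{4}$$
where $Z(a)$ is the average of the numerator over $s$. Appendix C constructs a public mixture of sign rules whose output is exactly Gaussian.

## 4 Security Analysis

**Threat Model.** Clients follow the protocol, may all collude, and see every seed and message. They do not see the server's secret coins. Each reply uses a fresh seed.

In this model, random directions alone give no guarantee. Take a scalar embedding $h$, a label $y\in\{\pm1\}$, and the loss $\ln(1+e^{-yh})$. The loss difference along a direction $u$ has sign $-y\operatorname{sign}(u)$. A client who knows $u$ reads the label from one reply, so no $(\varepsilon,\delta)$ guarantee with $\delta<1$ holds. The argument for Theorem 4.1 of [1] treats the directions as unobserved, although footnote 6 of that paper shares them.

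**Theorem 4.1 (Antipodal inputs are the worst case).** *For every public mixture of admissible rules, all $x,x'$ of norm $R$, and all $\varepsilon\ge0$,*
$$H_\varepsilon(V_x,V_{x'})\le H_\varepsilon(V_x,V_{-x})=\mathbb E(1-e^{\varepsilon-2S})_+. \tag{5}$$
*If $S\sim\mathcal N(R^2,R^2)$, the protocol is lossless.*

**Theorem 4.2.** *Algorithm 1 is lossless for every $d\ge1$ and $\mu>0$.*

*Proof sketch.* Full proofs are in Appendix B. The measurements of $x$ and $x'$ are Gaussian vectors with correlation $\langle x,x'\rangle/R^2$. Condition (3) makes the divergence nonincreasing in this correlation. At correlation $-1$, condition (2) makes the privacy loss equal to $2S$. For Algorithm 1, the gradient of the probability of $(i,s)$ stays within $45^\circ$ of $se_i$, which gives (3). The Poisson mapping theorem gives the law of $S$.

*Remark 4.3.* The result also covers any compact input set that is symmetric about the origin. Such a set has the same diameter as its smallest enclosing ball.

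*Remark 4.4.* The criterion yields a simple fixed-length protocol if an exact output law is not required. For every $N\ge1$, the *softmax rule*
$$p_{i,s}(\xi)=\frac{e^{s\xi_i}}{\sum_{j=1}^N2\cosh\xi_j},\qquad Y=su_i, \tag{6}$$
is $\mu$-GDP and sends $\lceil\log_2 2N\rceil$ bits. See Appendix B.3.

## 5 Communication and Convergence Analysis

**Theorem 5.1 (Length of Algorithm 1).** *Let $\ell=\mu^2/(8\ln2)+33$. For every input and dimension, the message of Algorithm 1 can be sent in at most $\ell+\log_2(\ell+1)+3$ expected bits.*

**Theorem 5.2 (Finitely many directions).** *For every $d\ge1$ and $\mu>0$:*

*(a) There is a lossless protocol that returns one sign per direction and uses $O(1+\mu^2)$ directions in expectation.*

*(b) For every $\gamma>0$ there is a lossless protocol whose expected length is at most $(1+\gamma)\mu^2/(8\ln2)+C_\gamma$ bits and whose expected number of directions is at most $C_\gamma(1+\mu^2)$.*

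*The constant in (a) is absolute, and $C_\gamma$ depends only on $\gamma$. In both protocols, the seed alone determines the length and the number of directions.*

**Theorem 5.3 (Lower bounds).**

*(a) Every exact protocol has an input with expected length at least*
$$\frac{\mu^2}{8\ln2}\Big(1-\frac{\mu^2}{4d}\Big).$$

*(b) Suppose an exact protocol makes $(V_g,V_0)$ a $(\mu/2)$-GDP pair whenever $\|g\|=C$, as the uncompressed mechanism does. Then its expected length at $g=0$ is at least*
$$\frac1{\ln 2}\Big(\frac\mu2\sqrt{d-1}-\frac{\mu^2}8\Big).$$

Part (a) is the standard mutual-information bound for channel simulation [5, 18]. The proofs of all three theorems are in Appendix C.

For training, consider asynchronous VFL as in [1, 2]. Fix a schedule of $T$ client–record pairs in which each record occurs at most $E$ times. The schedule and the initialization do not depend on the labels. In each round, the server differentiates that record's loss with respect to its own parameters and the active client's embedding. It clips this joint gradient to norm $C$ and sends it by a lossless protocol. Both parties use the decoded vector in place of the gradient and make no other use of the labels.

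**Corollary 5.4.** *The parameter trajectory has the same law as in training with uncompressed $\mathcal N(0,\sigma^2I)$ noise. The joint view of all clients is $\mu\sqrt E$-GDP under replacement of one label. With Algorithm 1 or Theorem 5.2(a), the expected backward communication is $O(T(1+\mu^2))$ bits, whatever the embedding width and model size.*

*Proof.* Given the past, each decoded vector has the required Gaussian law, so the first claim follows by induction. Given the past view, changing one label changes the input only in the at most $E$ rounds that use that record. Each of these rounds is $\mu$-GDP, and the others are $0$-GDP. Adaptive composition of $\mu_t$-GDP steps is $(\sum_t\mu_t^2)^{1/2}$-GDP [3]. The lengths add. ∎

*Remark 5.5.* Every convergence guarantee for the uncompressed noisy algorithm therefore holds for the compressed one, with the same constants.

## 6 Limitation

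Algorithm 1 is an information-theoretic construction that examines infinitely many directions. Theorem 5.2 removes this feature, but its constants are very large. Its functions $\phi$ depend only on $\mu$ and $\gamma$. They are defined by recursive integrals, and we do not bound the cost of evaluating them.

The server needs the gradient norm, which it can obtain from its backward pass. The guarantees are taken over an ideal random seed that is independent of the input. They do not cover a client who chooses its embedding after seeing that seed. Finally, we do not determine the optimal lossless length when $d\ll\mu^2$.

## 7 Conclusion

Short feedback along shared random directions can have exactly the output law and the local privacy curve of the clipped Gaussian mechanism, even against a recipient who knows the directions. The required privacy comes from the server's randomized choice of reply. In high dimension, the expected length matches the cost of simulating the Gaussian channel with no privacy requirement, up to an additive logarithmic term.

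# Supplemental Material

## A Notation Table

| Symbol | Meaning |
|---|---|
| $R=\mu/2$ | Norm of the padded input $x$ |
| $\xi$, $S$ | Directional measurements and score |
| $\mathsf N_R$ | The target score law $\mathcal N(R^2,R^2)$, with density $e^{\tau-R^2/2}$ relative to $\mathcal N(0,R^2)$ |
| $y_{-i}$ | The vector $y$ without coordinate $i$ |
| $\mathcal K_{i,s}$ | The cone $\{y: sy_i\ge\lVert y_{-i}\rVert\}$ |

By Cauchy–Schwarz, any two vectors in $\mathcal K_{i,s}$ have a nonnegative inner product.

## B Security Analysis

### B.1 Proof of Theorem 4.1

Fix an admissible rule. Let $(\xi,\xi')$ be centered and jointly Gaussian, with covariances $R^2I$ and cross-covariance $rR^2I$. Define
$$J(r)=\sum_c\mathbb E\big(p_c(\xi)-e^\varepsilon p_c(\xi')\big)_+.$$
The seed has the same law under both inputs. Hence $H_\varepsilon(V_x,V_{x'})=J(\langle x,x'\rangle/R^2)$ for this rule.

We claim that $J$ is nonincreasing. Let $p$ be the convolution of $p_c$ with a smooth, compactly supported probability density. Its derivatives are bounded. Its gradients are averages of gradients of $p_c$, so it satisfies (3). Let $F$ be a smooth convex function with bounded first and second derivatives. For $-1<r<1$, the Gaussian interpolation formula gives
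$$\begin{aligned}\frac d{dr}\mathbb EF\big(p(\xi)-e^\varepsilon p(\xi')\big)&=R^2\sum_j\mathbb E\,\partial_{\xi_j}\partial_{\xi'_j}F\big(p(\xi)-e^\varepsilon p(\xi')\big)\\&=-e^\varepsilon R^2\,\mathbb E\Big[F''\big(p(\xi)-e^\varepsilon p(\xi')\big)\langle\nabla p(\xi),\nabla p(\xi')\rangle\Big]\le0.\end{aligned}$$
Monotonicity extends to the endpoints by continuity. Letting $p\to p_c$ and $F\to(\cdot)_+$ uniformly proves the claim.

At $r=-1$ we have $\xi'=-\xi$, and (2) gives
$$J(-1)=\sum_c\mathbb E\,p_c(\xi)\big(1-e^{\varepsilon-2\langle c,\xi\rangle}\big)_+=\mathbb E(1-e^{\varepsilon-2S})_+.$$
Averaging over the public choice of rule proves (5).

Now suppose $S\sim\mathsf N_R$. Then $2S\sim\mathcal N(\mu^2/2,\mu^2)$, so the right side of (5) is $\delta_\mu(\varepsilon)$. For exactness, write $U=x\xi^\top/R^2+U^\perp$. The columns of $U^\perp$ are independent standard Gaussians on $x^\perp$, and they are independent of $(\xi,c)$. Since $\|c\|=1$, the vector $U^\perp c$ is standard Gaussian on $x^\perp$ and independent of $S$. Thus $Y=xS/R^2+U^\perp c\sim\mathcal N(x,I)$. ∎

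### B.2 Proof of Theorem 4.2

**Finite truncations are admissible.** Fix the times $t_i$ and keep the first $q\ge2$ candidates, with $\theta$ recomputed from them. By the implicit function theorem, $\theta$ is smooth in $\xi$. The message probabilities are
$$p_{i,s}=\lambda_i\frac{e^{s\xi_i}}{2\cosh\xi_i}.$$
Each $\lambda_i$ is even in $\xi$, so (2) holds.

We have $d\ln\lambda_i=(1-\lambda_i)(d\ln w_i-d\ln\theta)$. Differentiating $\sum_j\lambda_j=1$ gives
$$d\ln\theta=\sum_j\omega_j\,d\ln w_j,\qquad \omega_j=\frac{\lambda_j(1-\lambda_j)}{\sum_k\lambda_k(1-\lambda_k)}.$$
The $\omega_j$ sum to one. Each is at most $1/2$, because
$$\lambda_j(1-\lambda_j)=\sum_{k\ne j}\lambda_j\lambda_k\le\sum_{k\ne j}(1-\lambda_k)\lambda_k.$$

Let $y=\nabla\ln p_{i,s}$ and $\beta=\alpha(1-\lambda_i)(1-\omega_i)\in[0,\alpha]$. Since $d\ln w_j=\alpha\tanh\xi_j\,d\xi_j$,
$$sy_i=1-(1-\beta)s\tanh\xi_i,\qquad y_j=-\alpha(1-\lambda_i)\omega_j\tanh\xi_j\quad(j\ne i).$$
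Thus $y$ is bounded and $sy_i\ge\min\{\beta,2-\beta\}$. Also $\sum_{j\ne i}\omega_j^2\le\min\{(1-\omega_i)^2,1/2\}$, so
$$\|y_{-i}\|\le\min\{\beta,\alpha/\sqrt2\}.$$
For $\alpha=7/6$ we have $\alpha/\sqrt2<5/6=2-\alpha\le2-\beta$. Hence $y\in\mathcal K_{i,s}$ for every $\xi$, which gives (3).

**Passing to the limit.** The sums $\sum_{i\le q}w_i/(\theta+w_i)$ increase to a continuous, strictly decreasing function of $\theta$. The truncated roots therefore converge to the root in Algorithm 1. The message probabilities converge pointwise, and hence in $\ell_1$ by Scheffé's lemma. The quantity $\sum_{i,s}(p_{i,s}(\xi)-e^\varepsilon p_{i,s}(\xi'))_+$ is at most one and is continuous under $\ell_1$ convergence. By dominated convergence, the inequality in (5) holds for Algorithm 1. The equality in (5) follows from (2), as before.

**The score law.** Let $\Lambda(\xi)=e^{-R^2/2}\cosh\xi$, which has mean one under $\mathcal N(0,R^2)$. Put $\tilde t_i=t_i/\Lambda(\xi_i)$. By the Poisson mapping theorem [17], the points $(\tilde t_i,\xi_i)$ form a Poisson process with intensity $d\tilde t\otimes\Lambda\,d\mathcal N(0,R^2)$. Equivalently, the $\tilde t_i$ form a rate-one process carrying independent marks of law $\Lambda\,d\mathcal N(0,R^2)$.

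The selection probabilities depend only on the rescaled times, because $w_i$ is a constant multiple of $\tilde t_i^{-\alpha}$. The selected mark $\xi_I$ therefore has the same law as any other mark. After Step 5, the density of $S=s\xi_I$ relative to $\mathcal N(0,R^2)$ is
$$2\Lambda(\tau)\frac{e^\tau}{2\cosh\tau}=e^{\tau-R^2/2}.$$
So $S\sim\mathsf N_R$, and the last paragraph of B.1 applies unchanged. ∎

### B.3 The Softmax Rule

Rule (6) satisfies (2). Its logarithmic gradient is $se_i-m$, where $m_j=\sinh\xi_j/\sum_k\cosh\xi_k$. Since $\|m\|_1\le1$, we have $1-sm_i\ge\|m_{-i}\|_1\ge\|m_{-i}\|$. The gradient lies in $\mathcal K_{i,s}$, so the rule is admissible.

Its score has density
$$\psi(\tau)=\mathbb E\frac{Ne^{R^2/2}}{\cosh\tau+\sum_{j=2}^N\cosh\xi_j}$$
relative to $\mathsf N_R$. This density is even and nonincreasing in $|\tau|$. Under $\mathsf N_R$, and for $\varepsilon\ge0$,
$$\mathbb E\big[(1-e^{\varepsilon-2S})_+\,\big|\,|S|=y\big]=\frac{(1-e^{\varepsilon-2y})_+}{1+e^{-2y}},$$
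which is nondecreasing in $y$. A nonincreasing and a nondecreasing function of $|S|$ have nonpositive covariance. Since $\psi$ has mean one, the right side of (5) is at most $\delta_\mu(\varepsilon)$. This proves Remark 4.4. ∎

## C Communication Analysis

### C.1 Proof of Theorem 5.1

Let $\mathsf P(t)$ count the arrivals up to time $t$, and let $M=\sup_t\mathsf P(t)/t$. The process $\mathsf P(t)/t$ is a reverse martingale with mean one. Doob's inequality gives $\Pr(M>y)\le1/y$, so $\mathbb E\ln M\le1$. Since $I\le Mt_I$,
$$\mathbb E\ln I\le1+\mathbb E\ln\Lambda(\xi_I)+\mathbb E\ln\tilde t_I.$$
The middle term is the relative entropy between the laws of $|S|$ under $\mathsf N_R$ and under $\mathcal N(0,R^2)$. By data processing it is at most $R^2/2$.

Let $t_*$ be the second smallest rescaled time, so $\mathbb Et_*=2$. Its selection probability is below $1/2$, so its weight is below $\theta$. Hence $\lambda_i\le w_i/\theta\le(t_*/\tilde t_i)^\alpha$. Given $t_*$, the later rescaled times form a rate-one process. For $y\ge1$ this gives
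$$\Pr(\tilde t_I>yt_*)\le\mathbb E\int_{yt_*}^\infty(t_*/t)^\alpha\,dt=12\,y^{-1/6}.$$
Therefore
$$\mathbb E\ln\tilde t_I\le\ln2+\int_0^\infty\min\{1,12e^{-z/6}\}\,dz=\ln2+6\ln12+6.$$
Altogether $\mathbb E\ln I\le R^2/2+22.7$, and so $\mathbb E\log_2I\le\ell$.

As in [5], use a Shannon code for the law proportional to $i^{-1-1/\ell}$. Its normalizing constant is at most $1+\ell$. The expected length is at most $(1+1/\ell)\ell+\log_2(1+\ell)+1$. The sign costs one more bit. ∎

### C.2 Lemmas on Sign Rules

**Lemma C.1.** *Every sign rule (4) is admissible.*

*Proof.* The function $Z$ is invariant under sign changes of its coordinates, and $\phi$ is even. This gives (2). It also gives $p_s(a)=p_{\mathbf 1}(s_1a_1,\dots,s_qa_q)$.

Let $\mathbb E_a$ denote expectation over $s$ drawn from (4). Flipping $s_j$ changes the exponent by at most $\frac52|a_j|$, so
$$\big|\mathbb E_a[s_j\mid s_{-j}]\big|\le\tfrac54|a_j|. \tag{7}$$
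Differentiation gives
$$\partial_j\ln Z=\mathbb E_a\Big[s_j\big(1+\chi'(a_j)\phi'(\langle s,\chi(a)\rangle)\big)\Big], \tag{8}$$
$$\partial_j\ln p_{\mathbf 1}=1+\chi'(a_j)\phi'(\langle\mathbf 1,\chi(a)\rangle)-\partial_j\ln Z.$$
This derivative is bounded. If $|a_j|\ge1/4$, it equals $1-\mathbb E_as_j\ge0$. Otherwise it is at least $1-\frac5{16}-\frac12>0$. Thus $s_j\partial_jp_s\ge0$ everywhere and for every $j$, which implies (3). ∎

The next lemma approximates a target score law with a bounded, slowly varying density ratio.

**Lemma C.2.** *There is an absolute constant $c_0\in(0,1/100]$ with the following property. Let $v$ be even and $C^1$, with $|v'|\le3/16$ and $0\le v\le A$. Let $\nu$ be the probability measure proportional to $e^v\mathsf N_R$. Suppose $1/b$ is a positive integer and $b(1+R^2+A)\le c_0$. Take*
$$q=b^{-8},\qquad\phi(\tau)=v(\tau)-b\sqrt{1+\tau^2}.$$
*Then the score of rule (4) has an even $C^1$ density $\psi$ relative to $\nu$, with $0<\psi\le2$ and $|\psi'|\le3b$.*

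*Proof.* Note that $|\phi'|\le1/4$. All numerical comparisons below hold once $c_0$ is small enough.

*Step 1: a formula for the density.* The vector $z=(s_ja_j)_j$ has density $2^qp_{\mathbf 1}(z)$ relative to $\mathcal N(0,(R^2/q)I)$, and the score is $\sum_jz_j$. Under that Gaussian law, write $z=(\tau/q)\mathbf 1+z^\perp$. Here $\tau\sim\mathcal N(0,R^2)$ is independent of $z^\perp$, whose coordinates are centered Gaussians of variance at most $R^2/q$. Put
$$\bar\tau=\sum_j\chi(z_j),\qquad W=\frac{e^{\phi(\bar\tau)-v(\tau)}}{Z(z)},\qquad G(\tau)=\mathbb E_{z^\perp}W.$$
Then $\psi=G/\int G\,d\nu$, and $G$ is even and positive.

Jensen's inequality over uniform signs gives $\ln Z\ge-b\sqrt{1+\|\chi(z)\|^2}\ge-b^{-3}$. Also $Z\le e^A\prod_j\cosh z_j$. Hence
$$\ln Z\le A+\|z\|^2/2,\qquad W\le\exp(2b^{-3}-b|\bar\tau|). \tag{9}$$
By (8), the derivative
$$D:=\partial_\tau\ln W=\frac{\phi'(\bar\tau)}q\sum_j\chi'(z_j)-v'(\tau)-\frac1q\sum_j\partial_j\ln Z$$
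satisfies $|D|\le2$. So $G$ is $C^1$, with $G'=\mathbb E[WD]$ and $|G'|\le2G$.

*Step 2: an event with no clipping.* Let $\mathcal G=\{\|z^\perp\|_\infty\le b/100\}$. Since $R^2\le c_0/b$,
$$\Pr(\mathcal G^c)\le2q\exp\Big(-\frac{qb^2}{2\cdot10^4R^2}\Big)\le e^{-5b^{-5}},\qquad \mathbb E[W;\mathcal G^c]\le e^{-4b^{-5}}. \tag{10}$$
Let $\tau_0=b^{-6}$. If $|\tau|\le\tau_0$ and $\mathcal G$ holds, then $\|z\|_\infty\le b/50$. No coordinate is clipped, and $\bar\tau=\tau$.

*Step 3: the range $|\tau|\le\tau_0$.* Here $\mathbb E|\bar\tau|\le|\tau|+q\Pr(\mathcal G^c)\le|\tau|+1$ and $\mathbb E\|z\|^2\le\tau^2/q+R^2$. By Jensen's inequality and (9),
$$\ln G(\tau)\ge-b(2+|\tau|)-2A-\frac{\tau^2}{2q}-\frac{R^2}2\ge-\frac1b-2b|\tau|. \tag{11}$$
In particular $\mathbb E[W;\mathcal G^c]\le e^{-b^{-5}}G(\tau)$.

On $\mathcal G$, (7) bounds each conditional mean $\mathbb E_z[s_j\mid s_1,\dots,s_{j-1}]$ by $b/40$ in absolute value. Subtracting these means leaves martingale differences of variance at most one. Therefore $\mathbb E_z|q^{-1}\sum_js_j|\le b/40+q^{-1/2}$. By (8), on $\mathcal G$,
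$$\Big|D+\frac{b\tau}{\sqrt{1+\tau^2}}\Big|\le\frac54\Big(\frac b{40}+b^4\Big)\le\frac b{20}.$$
Adding the contribution of $\mathcal G^c$ gives
$$\Big|(\ln G)'(\tau)+\frac{b\tau}{\sqrt{1+\tau^2}}\Big|\le\frac b{10}. \tag{12}$$
So $G$ decreases on $[1,\tau_0]$, and throughout this range
$$G\le1.1\,G(0),\qquad|G'|\le2b\,G(0). \tag{13}$$

*Step 4: the range $|\tau|>\tau_0$.* By symmetry take $\tau>\tau_0$. The quantity $\bar\tau$ is nondecreasing in $\tau$, so $\bar\tau\ge\tau_0$ on $\mathcal G$. By (9) and (10), $G(\tau)\le e^{-b^{-5}/2}$. By (11) at zero, this is at most $bG(0)$. Since $|G'|\le2G$, (13) holds here too.

*Step 5: normalization.* Let $\tau_1=1/(10b)$. The exponential Markov inequality gives
$$\nu(|\tau|>\tau_1)\le2e^{A+3R^2/2-\tau_1}\le0.1.$$
By (12), $G\ge e^{-0.11}G(0)$ on $[-\tau_1,\tau_1]$. Hence $\int G\,d\nu\ge0.8\,G(0)$. Together with (13), this proves the lemma. ∎

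**Lemma C.3 (Exact completion).** *Let $v_0$ be even and $C^1$, with $|v_0'|\le1/8$ and $\sup v_0-\inf v_0\le A$. The probability measure $\nu_0\propto e^{v_0}\mathsf N_R$ is exactly the score law of a public mixture of sign rules with*
$$\mathbb Eq\le C_1(1+R^2+A)^8,$$
*where $C_1$ is absolute.*

*Proof.* Let $B=\lceil(1+R^2+A)/c_0\rceil$ and $b_k=1/(B(k+1)^2)$. We construct even $C^1$ functions $v_k$, with probability measures $\nu_k\propto e^{v_k}\mathsf N_R$, such that
$$\sup v_k-\inf v_k\le A+k,\qquad|v_k'|\le\frac18+\frac32\sum_{j<k}b_j\le\frac3{16}.$$
Given $v_k$, we have $b_k(1+R^2+A+k)\le c_0$. Apply Lemma C.2 to $v_k-\inf v_k$. It gives a rule with $b_k^{-8}$ directions and score law $\psi_k\nu_k$. Set
$$v_{k+1}=v_k+\ln(1-\psi_k/4).$$
The added term takes values in $[-\ln2,0]$, and its derivative is at most $3b_k/2$ in absolute value. This continues the induction.

Since $\int\psi_k\,d\nu_k=1$, we have $\nu_k=\frac14\psi_k\nu_k+\frac34\nu_{k+1}$. After $n$ iterations the remainder has mass $(3/4)^n$, so
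$$\nu_0=\sum_{k\ge0}\frac14\Big(\frac34\Big)^k\psi_k\nu_k.$$
Let the seed choose rule $k$ with probability $\frac14(\frac34)^k$. Then $\mathbb Eq=B^8\sum_k\frac14(\frac34)^k(k+1)^{16}$, which has the stated order. ∎

### C.3 Proof of Theorem 5.2

**Splitting.** Run $K$ independent lossless protocols of radius $R/\sqrt K$ on the input $x/\sqrt K$. Output the sum of their decoded vectors divided by $\sqrt K$. The result has law $\mathcal N(x,I)$. Each run is $(\mu/\sqrt K)$-GDP, so the combined view is $\mu$-GDP by composition.

**Part (a).** Lemma C.3 with $v_0=0$, Lemma C.1 and Theorem 4.1 give a lossless sign protocol with $\mathbb Eq\le C_1(1+R^2)^8$. Apply it to $K=\lceil R^2\rceil$ pieces, each of radius at most one.

**Part (b).** We may assume $\gamma\le1$. We first treat one piece of large radius $R$.

*The base rule.* Put $\rho^2=R^2/8$ and $N=\lceil e^{(1+\gamma)\rho^2/2}\rceil+1$. Take eight blocks of $N$ directions. In each block, apply (6) to the measurements divided by $\sqrt8$. Output the sum of the eight selected signed directions divided by $\sqrt8$.

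This rule satisfies (2). Within each block, its logarithmic gradient lies in the cone found in B.3. Inner products add over blocks, so (3) holds as well.

Let $\Sigma_1,\dots,\Sigma_8$ be independent, each a sum of $N-1$ independent copies of $\cosh a$ with $a\sim\mathcal N(0,\rho^2)$. Let $z=(\tau/8)\mathbf 1+z^\perp$ be an independent $\mathcal N(0,\rho^2I_8)$ vector conditioned on having sum $\tau$. As in B.3, the score density relative to $\mathsf N_R$ is the even $C^1$ function
$$\psi(\tau)=\mathbb E\Big[W_0\prod_{l=1}^8(1-\zeta_l)\Big],\qquad W_0=\prod_{l=1}^8\frac{Ne^{\rho^2/2}}{\Sigma_l},\quad\zeta_l=\frac{\cosh z_l}{\cosh z_l+\Sigma_l}.$$
Let $\Psi=\mathbb EW_0$, so that $\psi\le\Psi$. We have $|\partial_\tau\ln(1-\zeta_l)|\le\zeta_l/8$ and
$$\Big(1+\sum_l\zeta_l\Big)\prod_l(1-\zeta_l)\le\prod_l(1-\zeta_l^2)\le1.$$
Consequently
$$|\psi'|\le(\Psi-\psi)/8. \tag{14}$$

*The constant $\Psi$ is close to one.* Let $X=e^{-\rho^2/2}\cosh a$ and $X'=X\,\mathbf 1\{|a|\le(1+\gamma/4)\rho^2\}$. A Gaussian change of measure gives
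$$\mathbb EX'\ge1-2e^{-\gamma^2\rho^2/32},\qquad 0\le X'\le e^{(1/2+\gamma/4)\rho^2}\le(N-1)e^{-\gamma\rho^2/4}.$$
For large $\rho$, the multiplicative Chernoff bound shows that the average of $N-1$ copies of $X'$ is at least $(1-e^{-\gamma\rho^2/16})\mathbb EX'$, except with probability $\exp(-e^{\gamma\rho^2/8}/4)$. On the exceptional event, use $X\ge e^{-\rho^2/2}$. It follows that $\Psi\le1+e^{-c_\gamma R^2}$ for some $c_\gamma>0$ and all large $R$. In particular $\Psi\le1+\eta$, where $\eta=R^{-17}$.

*Completion.* Use the base rule with probability $1/(1+2\eta)$. To obtain the score law $\mathsf N_R$, the remaining probability, which is at most $2\eta$, must carry the law proportional to $e^{v_0}\mathsf N_R$ with
$$v_0=\ln(1+2\eta-\psi).$$
By (14), $|v_0'|\le1/8$. The oscillation of $v_0$ is at most $\ln(2/\eta)$. Lemma C.3 supplies this law. Its contribution to the expected number of bits, and of directions, is at most
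$$2\eta\,C_1\big(1+R^2+\ln(2/\eta)\big)^8\le1$$
for large $R$. The whole mixture is lossless by Theorem 4.1. Thus there is $R_\gamma$ such that, for $R\ge R_\gamma$, it uses at most $8N+1$ expected directions and at most
$$\lceil8\log_2(2N)\rceil+1\le\frac{(1+\gamma)R^2}{2\ln2}+23$$
expected bits.

*General radius.* Enlarge $R_\gamma$ so that $R_\gamma^2\ge32/\gamma$. If $R<R_\gamma$, use part (a). Otherwise split into $K=\lfloor R^2/R_\gamma^2\rfloor$ pieces. Their squared radii lie in $[R_\gamma^2,2R_\gamma^2]$, so each uses $O_\gamma(1)$ expected directions. The expected total length is at most
$$\frac{(1+\gamma)R^2}{2\ln2}+23K\le\frac{(1+2\gamma)\mu^2}{8\ln2}.$$
Replacing $\gamma$ by $\gamma/2$ completes the proof. ∎

### C.4 Proof of Theorem 5.3

Here let $x=g/\sigma$ and $Y=\hat g/\sigma$, without padding. Let $\Omega$ be the seed and $\mathsf M$ the message. By Kraft's inequality, the expected length is at least $H(\mathsf M\mid\Omega)/\ln2$, with entropy in nats.

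**Part (a).** Draw $x$ uniformly from $\{\pm R/\sqrt d\}^d$. Since $\Omega$ is independent of $x$,
$$H(\mathsf M\mid\Omega)\ge I(x;\mathsf M,\Omega)\ge I(x;Y).$$
Put $a=R^2/d$, and let $Z_0$ be standard normal. Each coordinate contributes
$$a-\mathbb E\ln\cosh(a+\sqrt a\,Z_0)\ge a-\frac{a^2+a}2$$
to $I(x;Y)$. Hence $I(x;Y)\ge\frac{R^2}2(1-R^2/d)$. Some input has at least the average length.

**Part (b).** Fix $\|x\|=R$. A pair that is $R$-GDP is a post-processing of $(\mathcal N(R,1),\mathcal N(0,1))$ by Blackwell's theorem [3]. Hence $\mathrm{KL}(V_x\|V_0)\le R^2/2$.

By exactness, $\tilde V=e^{\langle x,Y\rangle-R^2/2}V_0$ is a probability measure, and
$$\mathrm{KL}(V_x\|V_0)=\mathrm{KL}(V_x\|\tilde V)+R^2/2.$$
Therefore $V_x=\tilde V$. In terms of the server's message probabilities, almost surely under $V_0$,
$$1\ge p(\mathsf M\mid x,\Omega)=p(\mathsf M\mid0,\Omega)\,e^{\langle x,Y\rangle-R^2/2}.$$
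This holds simultaneously for a countable dense set of $x$ on the sphere. Taking the supremum over that set gives
$$-\ln p(\mathsf M\mid0,\Omega)\ge R\|Y\|-R^2/2.$$
Under $V_0$, the vector $Y$ is standard Gaussian. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Y\|\le1$, so $\mathbb E\|Y\|\ge\sqrt{d-1}$. Taking expectations and substituting $R=\mu/2$ proves the bound. ∎
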